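\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\newcommand{\att}{\tau_{\mathrm{ATT}}}
\newcommand{\est}{\hat\tau_{\mathrm{ATT}}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\Ws}{\mathcal{V}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Veff}{V_{\mathrm{eff}}}
\newcommand{\Vb}{V_{\Ws}}
\newcommand{\Reals}{\mathbb{R}}

\title{\textbf{On the efficiency of matching\\with and without replacement}}
\author{Claude}
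\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The paper derives an efficiency bound for matching estimators of the average treatment effect of the treated.
Under standard overlap and moment conditions, it applies to every consistent way of matching that ignores the outcomes and retains all treated units.
It equals the semiparametric bound plus the variance of rounding the odds of treatment to the weights that a matching can give a control.
A sequential design attains the bound, without bias correction, for any distribution of $d$ bounded covariates.
This requires that the odds stay away from the extremes of the available weights, and that the outcome regression and the propensity score have positive H\"older exponents summing to more than $d/2$.
Under these conditions, matching without replacement can be root-$n$ consistent in every dimension, and full matching can reach at least $8/9$ of semiparametric efficiency.
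\end{abstract}

\section{Introduction}

A matching estimator compares each treated unit with controls that resemble it.
The comparison is fixed before the outcomes are examined, and the estimate is a plain average of differences.
The practitioner must decide how often a control may be used, and neither conventional answer is satisfactory.
\citet{Savje2022} showed that optimal matching without replacement is generally inconsistent once some propensity scores exceed one-half.
Below that threshold, the bias can still dominate the standard error \citep{Guo2023}.
For squared distances and smooth populations, \citet{Jin2026} proves that the bias is negligible with at most three continuous covariates, and gives counterexamples in every higher dimension.
Nearest neighbor matching with replacement has no threshold, but its bias also grows with the dimension, and it uses the controls so unevenly that it is inefficient \citep{Abadie2006}.
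Efficiency has been recovered by methods in which the number of matches is not held fixed \citep{Lin2023,Wang2023}.

\citet{Savje2022} raises the concern that repairing the inconsistency may cost the precision that motivated matching without replacement.
He also observes that a rule about replacement is a restriction on the weights of the controls.
The present paper uses this observation to determine how precise a consistent matching can be, whichever algorithm constructs it.

The main result is a lower bound together with a design that attains it.
Consistency requires that the controls near a covariate value have an average weight equal to the odds of treatment there.
A matching can give a control only certain weights, so the odds must be rounded, and the variance of the rounding is added to the semiparametric bound of \citet{Hahn1998}.
Nothing more needs to be lost.
Suppose that the covariate is a bounded vector of dimension $d$, and that the odds are bounded away from the smallest and largest available weights.
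Suppose also that the control outcome regression and the propensity score have H\"older exponents $\alpha,\beta>0$ with $\alpha+\beta>d/2$.
There is then a matching for which the unadjusted estimator is asymptotically normal around the true effect, with variance equal to the bound.
The design does not use $\alpha$ or $\beta$, and the covariate need not have a density.

Under these conditions, the result has three consequences for practice.
First, when propensity scores are below one-half, pair matching without replacement can support the usual paired inference in any dimension, and replacement cannot improve on it.
Second, with $M$ matches per treated unit, the unavoidable loss is at most of order $M^{-2}$, whereas nearest neighbor matching loses order $M^{-1}$.
Third, full matching, which uses small disjoint sets, can always reach $8/9$ of semiparametric efficiency.

The lower bound follows from convexity.
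The same rounding variance is known from resampling in particle filters \citep{Crisan2002}, but we are not aware of an earlier efficiency bound for matching.
The technical contribution is a finite-sample inequality for the design, which bounds the mean squared imbalance by the product of two ridge regression losses.
The product gives the condition $\alpha+\beta>d/2$, which is familiar from estimators based on higher-order influence functions \citep{Liu2017}.
In the closely related problem of estimating a mean with missing outcomes, no estimator is uniformly root-$n$ consistent when $\alpha+\beta<d/2$ \citep{Robins2009}.

Several ideas are borrowed.
Controls are selected before they are paired, as in \citet{Zubizarreta2014}.
\citet{Kallus2020} studies matching and weighting that trade distances or kernel imbalance against squared weights.
The feedback rule resembles the self-balancing walk of \citet{Alweiss2021} and its kernel version in \citet{Dwivedi2024}.
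A ridge loss also governs the experimental design of \citet{Harshaw2024}.
In those three papers, the probabilities to be reproduced are known, while here they depend on the unknown propensity score.

\section{Illustration}

Consider a large covariate category in which $60\%$ of the units are treated, so there are $3/2$ treated units per control.
If each treated unit is to have one match in the category, the controls must be used $3/2$ times on average, which rules out matching without replacement.
The contribution of the controls to the variance is proportional to the mean square of the number of uses.
When treated units pick controls independently at random, the number of uses is approximately Poisson, and the mean square is $3.75$.
When half of the controls are used once and half twice, it is $2.5$.
No pair matching does better, although weighting every control by $3/2$ would give $2.25$.
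Most of the loss from replacement is therefore avoidable, and a small part is not.
With continuous covariates, the difficulty is to spread the uses this evenly while also keeping the bias below the standard error.

\section{Preliminaries}

\subsection{Notation and regularity conditions}

The sample consists of $n$ independent copies $(X_i,W_i,Y_i)$ of $(X,W,Y)$.
The covariate $X$ takes values in a separable metric space with metric $\rho$, the treatment $W$ is binary, and $Y=Y(W)$ is one of two potential outcomes.
The sets of treated and control units are $\Tr$ and $\Co$, with sizes $N_1$ and $N_0$.
The target is $\att=\E\{Y(1)-Y(0)\mid W=1\}$.

Write $\pi(x)=\pr(W=1\mid X=x)$ and $\bar\pi=\pr(W=1)$.
The odds of treatment are
\[
r(x)=\frac{\pi(x)}{1-\pi(x)}.
\]
Let $\mu_w(x)$ and $\sigma_w^2(x)$ be the mean and variance of $Y$ given $X=x$ and $W=w$, and let $\tau=\mu_1-\mu_0$.
The argument $X$ is often omitted inside expectations.

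\begin{condition}\label{c:reg}
The following hold in the population.
\begin{enumerate}[label=\roman*.,itemsep=0pt]
\item Unconfoundedness: $Y(0)$ and $W$ are independent given $X$.
\item Overlap: $\pi$ is bounded away from zero and one.
\item Moments: $\E(Y^2)<\infty$, the conditional moments $\E[\{Y-\mu_W(X)\}^4\mid X,W]$ are bounded, and $\sigma_0^2$ is bounded away from zero.
\end{enumerate}
\end{condition}

\subsection{Matchings and their weights}

A matching links each treated unit $i$ to a non-empty set $m(i)$ of controls.
The estimator compares $Y_i$ with the mean outcome in $m(i)$ and averages over the treated units.
Equivalently,
\begin{equation}\label{e:est}
\est=\frac1{N_1}\Big(\sum_{i\in\Tr}Y_i-\sum_{j\in\Co}\nu_jY_j\Big),
\qquad
\nu_j=\sum_{i:\,j\in m(i)}\frac1{|m(i)|},
\end{equation}
with $\est=0$ if $N_1=0$.
Each family of matchings confines the weights $\nu_j$ to a closed set $\Ws\subseteq[0,\infty)$.
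We consider two families, both with a limit $k\in\{1,2,\dots,\infty\}$.

In \emph{fixed-ratio matching}, each treated unit is linked to $M$ distinct controls, and each control is used at most $k$ times.
Here $\Ws=\{0,1/M,\dots,k/M\}$.
Pair matching is the case $M=1$.
It is without replacement if $k=1$, and with unrestricted replacement if $k=\infty$.

In \emph{full matching} \citep{Rosenbaum1991,Hansen2004}, the sample is partitioned into sets, each with one unit from one arm and between one and $k$ units from the other.
Here $\Ws=\{1/k,\dots,1/2,1,2,\dots,k\}$, with zero added if $k=\infty$.

The imbalance in a function $\phi$ of the covariate is
\[
B(\phi)=\sum_{i\in\Tr}\phi(X_i)-\sum_{j\in\Co}\nu_j\phi(X_j).
\]
The conditional bias of the estimator is $B(\mu_0)/N_1$.

\begin{definition}
A \emph{design} is a rule that, for each $n$, assigns weights in $\Ws$ to the controls using only the covariates, the treatments and independent randomization.
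It is \emph{consistent} in a population if $B(\phi)=o_p(n)$ for every bounded Lipschitz function $\phi$.
\end{definition}

Consistency asks only that the estimator converge to zero whenever $Y(0)=Y(1)=\phi(X)$ for such a function.
The rule may use any metric and any algorithm, and it may even use the true propensity score.

\section{An efficiency bound for matching}

For $t$ in the convex hull of $\Ws$, let $t_-$ be the largest element of $\Ws$ with $t_-\le t$, and let $t_+$ be the smallest with $t_+\ge t$.
To \emph{round $t$ at random} is to draw a variable on $\{t_-,t_+\}$ with mean $t$.
Its variance is
\[
\Delta(t)=(t-t_-)(t_+-t).
\]
The semiparametric bound for $\att$ with an unknown propensity score is \citep{Hahn1998}
\[
\Veff=\bar\pi^{-2}\E\big[\pi\{\sigma_1^2+(\tau-\att)^2\}+(1-\pi)r^2\sigma_0^2\big].
\]
The bound for matching is
\[
\Vb=\Veff+\bar\pi^{-2}\E\big\{(1-\pi)\sigma_0^2\,\Delta(r)\big\}.
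\]

In a particular population, the imbalance could happen to cancel other sampling errors.
To exclude this, consider also the \emph{mirror population}, in which $2\mu_0(X)$ is subtracted from both potential outcomes.
This changes the sign of $\mu_0$, but it leaves $\pi$, $\tau$, $\sigma_0^2$, $\sigma_1^2$ and $\Vb$ unchanged.
Expectations in the mirror population are denoted by $\E'$.
Proofs are collected in the supplement.

\begin{theorem}\label{t:bound}
Given Condition~\ref{c:reg}, if a design with weights in a closed set $\Ws\subseteq[0,\infty)$ is consistent, then $\inf\Ws\le r(X)\le\sup\Ws$ almost surely, and
\[
\liminf_{n\to\infty}\;n\max\big\{\E(\est-\att)^2,\;\E'(\est-\att)^2\big\}\ge\Vb.
\]
If also $B(\mu_0)=o_p(n^{1/2})$, then $\liminf n\E(\est-\att)^2\ge\Vb$.
\end{theorem}

For $\Ws=\{0,1\}$, the first conclusion is the threshold $\pi\le1/2$ of \citet{Savje2022}.
The second describes what remains of the restriction on the weights when consistency is possible.

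\begin{corollary}\label{k:values}
Suppose that Condition~\ref{c:reg} holds and that $\inf\Ws\le r(X)\le\sup\Ws$ almost surely.
\begin{enumerate}[label=\roman*.,itemsep=0pt]
\item For fixed-ratio matching, $\Vb-\Veff\le\E\{(1-\pi)\sigma_0^2\}/(4M^2\bar\pi^2)$. The difference is zero if and only if $Mr(X)$ is almost surely an integer.
\item For pair matching with $\pi\le1/2$, the bound is $\bar\pi^{-2}\E[\pi\{\sigma_0^2+\sigma_1^2+(\tau-\att)^2\}]$ for every $k$.
\item For full matching, $\Vb\le9\Veff/8$. If $\sigma_0^2\le\sigma_1^2$, then $\Vb\le(8-4\sqrt3)\Veff<1.072\Veff$.
\end{enumerate}
\end{corollary}

The variance in part ii is the one that \citet{Abadie2012} found for matching without replacement when controls are very abundant.
Table~\ref{tab} compares the bounds with nearest neighbor matching with replacement.
For one match on a continuous scalar score, that method has the variance $\Vb$ with $\Delta(r)$ replaced by $r+r^2/2$ \citep{Abadie2016}.

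\begin{table}[ht]
\centering
\caption{Asymptotic variance divided by $\Veff$, for a constant propensity score, a constant effect and equal conditional variances}\label{tab}
\medskip
\begin{tabular}{lccccc}
\toprule
Propensity score & $0.2$ & $0.4$ & $0.5$ & $0.6$ & $0.7$\\
\midrule
Nearest neighbor, one scalar covariate & 1.90 & 1.80 & 1.75 & 1.70 & 1.65\\
Bound, one match & 1.60 & 1.20 & 1.00 & 1.07 & 1.03\\
Bound, two matches & 1.20 & 1.05 & 1.00 & 1.00 & 1.01\\
Bound, full matching & 1.00 & 1.05 & 1.00 & 1.07 & 1.03\\
\bottomrule
\end{tabular}
\end{table}

\section{A matching that attains the bound}

We say that a design \emph{attains the bound} if $n^{1/2}(\est-\att)\to N(0,\Vb)$ in distribution and $n\E(\est-\att)^2\to\Vb$.
To construct one, we strengthen the necessary condition in Theorem~\ref{t:bound} by a margin.

\begin{condition}[Interior odds]\label{c:int}
Almost surely, $r(X)$ lies in a compact interval $I\subset(\inf\Ws,\sup\Ws)$.
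\end{condition}

For pair matching without replacement, the condition is $\epsilon\le\pi\le1/2-\epsilon$ for some $\epsilon>0$.
In both families, it follows from overlap when $k$ is large enough, and further increases in $k$ do not change $\Vb$.
We take $k$ to be finite in this section.

Let $[t]$ be the point of $[\min\Ws,\max\Ws]$ closest to $t$.
The design uses a step size $0<\eta\le1$ and a positive semidefinite kernel $K$ with $K(x,x)\le1$.

\begin{definition}[Sequential design]\label{d:seq}
Start with the function $R_0=0$.
\begin{enumerate}[itemsep=0pt]
\item Visit the units in the order $i=1,\dots,n$.
If unit $i$ is treated, set $Z_i=1$.
If it is a control, round $[R_{i-1}(X_i)]$ at random to obtain a provisional weight $\nu_i^\circ$, and set $Z_i=-\nu_i^\circ$.
In either case, update
\[
R_i=R_{i-1}+\eta Z_iK(X_i,\cdot).
\]
\item Adjust the provisional weights so that they are the weights of a matching in the family, as described in Lemma~\ref{l:repair}.
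\item Among the matchings with these weights, select one with the least total distance between linked units.
\end{enumerate}
\end{definition}

The value $R_i(x)$ measures the excess of treated units over control weight near $x$ among the units visited so far.
It drifts upward when it is below the odds and downward when it is above them.
It is thus both an estimate of the odds and a record of the imbalance left to correct.
The second step succeeds outside an event of exponentially small probability, on which we keep the provisional weights.
The third step does not affect the estimate.

Let $\Hs$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|$.
The loss of a ridge regression of $\phi$ on the covariates in the sample is
\[
A(\phi)=\inf_{f\in\Hs}\Big[\eta^{-1}\|f\|^2+\sum_{i=1}^n\{\phi(X_i)-f(X_i)\}^2\Big].
\]
Let $B^\circ$ be the imbalance under the provisional weights, let $Q(t)=t^2+\Delta(t)$, and let $\E_X$ denote expectation given $X_1,\dots,X_n$.

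\begin{proposition}\label{p:finite}
Given Condition~\ref{c:int} and a finite set $\Ws$, there are constants $c,C>0$, depending only on $\Ws$ and $I$, such that for every function $\phi$,
\begin{align}
\E_X\{B^\circ(\phi)^2\}&\le CA(\phi)\{1+A(r)\}+Cn^2e^{-c/\eta}\sum_{i=1}^n\phi(X_i)^2,\label{e:bal}\\
\E_X\sum_{j\in\Co}(\nu_j^\circ)^2&\le\sum_{i=1}^n\{1-\pi(X_i)\}Q\{r(X_i)\}+C\big[n\eta^{1/2}+\{nA(r)\}^{1/2}+n^2e^{-c/\eta}\big].\label{e:sq}
\end{align}
\end{proposition}

The proposition holds for any kernel and any configuration of covariates.
Its first inequality allows a good approximation of the odds to compensate for a poor approximation of the outcome regression, and conversely.

Now let $X$ be a bounded vector in $\Reals^d$, with the Euclidean metric, and take
\begin{equation}\label{e:kernel}
\eta=(\log n)^{-2},\qquad
K(x,x')=\int_{\Reals^d}\cos\{u\cdot(x-x')\}\,w(u)\,\mathrm du,
\end{equation}
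where $w$ is the probability density proportional to $(1+|u|)^{-d}\{\log(2+|u|)\}^{-2}$.
A function of $X$ has \emph{smoothness} $\alpha$ if it agrees almost surely with a member of the H\"older space $C^\alpha(\Reals^d)$.

\begin{condition}[Smoothness]\label{c:smooth}
The functions $\mu_0$ and $\pi$ have smoothness $\alpha>0$ and $\beta>0$, where $\alpha+\beta>d/2$.
\end{condition}

\begin{theorem}\label{t:attain}
Let $X$ have any distribution with bounded support in $\Reals^d$.
Consider the sequential design with the choices \eqref{e:kernel}, for fixed-ratio or full matching with finite $k$.
Given Conditions~\ref{c:reg} and~\ref{c:int}, the design is consistent, the total distance between linked units is $o_p(n)$, and
\begin{equation}\label{e:clt}
n^{1/2}\big\{\est-\att-B(\mu_0)/N_1\big\}\to N(0,\Vb)\quad\text{in distribution}.
\end{equation}
Given also Condition~\ref{c:smooth}, $\E\{B(\mu_0)^2\}=o(n)$, and the design attains the bound.
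\end{theorem}

The counterexamples of \citet{Jin2026} have infinitely smooth functions and propensity scores strictly between zero and one-half.
Theorem~\ref{t:attain} shows that other pair matchings without replacement have negligible bias in those populations.
The failure above three dimensions is therefore caused by the minimization of distances.

When the matched sets are disjoint, conventional methods of inference apply.

\begin{corollary}\label{k:inference}
In the setting of Theorem~\ref{t:attain}, suppose that Conditions~\ref{c:reg}--\ref{c:smooth} hold.
\begin{enumerate}[label=\roman*.,itemsep=0pt]
\item For pair matching without replacement, the paired $t$-interval for $\att$ has asymptotically nominal coverage.
\item For pair matching or full matching, consider the test that compares $\est$ with its distribution when treatments are permuted within the connected sets of linked units. If $Y(1)=Y(0)$ almost surely, its rejection probability converges to the nominal level.
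\end{enumerate}
\end{corollary}

\section{Optimal matching with a penalty on reuse}

Some practitioners will prefer a deterministic method close to optimal matching \citep{Rosenbaum1989}.
The \emph{penalized design} selects a matching in the family that minimizes
\begin{equation}\label{e:pen}
\sum_{i\in\Tr}\sum_{j\in m(i)}\rho(X_i,X_j)+\lambda_n\sum_{j\in\Co}\nu_j^2.
\end{equation}
If no matching exists, every control gets the weight $\min\Ws$.
\citet{Kallus2020} uses a criterion of this type for real-valued weights.
For pair matching with $k=\infty$, a zero penalty gives nearest neighbor matching with replacement.
A sufficiently large penalty gives optimal matching without replacement, provided that $N_1\le N_0$.
The supplement shows that \eqref{e:pen} is a minimum-cost flow problem in both families.

The penalty should vanish, but more slowly than the distance between neighboring units.
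Let $\ell_n$ be the length of the shortest path through $X_1,\dots,X_n$.

\begin{theorem}\label{t:pen}
Let $\rho$ be bounded, and consider fixed-ratio or full matching with $k\le\infty$.
Suppose that Conditions~\ref{c:reg} and~\ref{c:int} hold, that $\lambda_n\to0$, and that $1+\E(\ell_n)=O(n\lambda_n^{1+\epsilon})$ for some $\epsilon>0$.
Then the penalized design is consistent and satisfies \eqref{e:clt}.
If $X$ is a bounded scalar with the usual metric, $\mu_0$ is Lipschitz, and $\lambda_n=n^{-\gamma}$ with $1/2<\gamma<1$, then the design attains the bound.
\end{theorem}

Admissible penalties always exist, because $\E(\ell_n)=o(n)$ in a bounded separable space.
The scalar case includes matching on a known propensity score, with the conditions and the bound stated for the score in place of $X$.
A small finite penalty thus removes the inconsistency found by \citet{Savje2022}, at the least variance available to a pair matching on that score.

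\section{Discussion}

The choice about replacement is usually presented as a trade-off between bias and variance.
Under the conditions of this paper, the trade-off disappears in large samples.
An efficient pair matching uses a control at most once where the odds are below one, once or twice where they are between one and two, and so on.
The same rule is efficient for all conditional variances, so one matching can serve several outcomes.
When controls are plentiful, the remaining loss from pair matching can be large, and full matching removes most of it.

The results have limits.
The lower bound does not cover matchings that use the outcomes, or estimators that discard or reweight treated units.
Condition~\ref{c:int} excludes matching without replacement when the propensity score reaches one-half.
Condition~\ref{c:smooth} is demanding when $d$ is large, although Proposition~\ref{p:finite} also applies to kernels that express other kinds of structure.
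The bias of the penalized design is shown to be negligible only for a scalar covariate.
Finally, the tuning sequences were chosen to make the proofs simple, and their performance in samples of moderate size has not been examined.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}\LARGE\textbf{Supplement}\end{center}

\section{Definitions and standard facts}

Positive constants $c$ and $C$ may change from line to line and do not depend on $n$.
We use the Azuma--Hoeffding inequality: if $\xi_i$ are martingale differences with $|\xi_i|\le c_i$ for constants $c_i$, then $\pr(|\sum\xi_i|\ge t)\le2\exp\{-t^2/(2\sum c_i^2)\}$.

The function $Q(t)=t^2+\Delta(t)=(t_-+t_+)t-t_-t_+$ is the second moment of a random rounding of $t$.
It interpolates $t^2$ linearly between the points of $\Ws$, so it is convex, and it is Lipschitz on compact intervals.
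Put $q=\E\{(1-\pi)Q(r)\}$.

Let $\mathcal F$ be the $\sigma$-field generated by the covariates, the treatments and the randomization of the design.
Given $\mathcal F$, the errors $\varepsilon_i=Y_i-\mu_{W_i}(X_i)$ are independent with mean zero.
When $N_1\ge1$,
\begin{equation}\label{e:dec}
N_1(\est-\att)=S+U+B(\mu_0),
\end{equation}
where
\[
S=\sum_{i\in\Tr}\{\tau(X_i)-\att\},\qquad U=\sum_{i\in\Tr}\varepsilon_i-\sum_{j\in\Co}\nu_j\varepsilon_j.
\]
The variable $S$ is a sum of $n$ independent and identically distributed terms, with mean zero and variance $\E\{\pi(\tau-\att)^2\}$.
The conditional variance of $U$ is
\[
\Gamma=\var(U\mid\mathcal F)=\sum_{i\in\Tr}\sigma_1^2(X_i)+\sum_{j\in\Co}\nu_j^2\sigma_0^2(X_j).
\]
In this notation, $\bar\pi^2\Vb=\E\{\pi(\tau-\att)^2\}+\Gamma_*$, where $\Gamma_*=\E\{\pi\sigma_1^2+(1-\pi)\sigma_0^2Q(r)\}$.

\section{Proofs of Theorem~\ref{t:bound} and Corollary~\ref{k:values}}

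\begin{lemma}\label{l:lower}
Given Condition~\ref{c:reg} and a consistent design, $\inf\Ws\le r(X)\le\sup\Ws$ almost surely.
For every measurable function $h$ bounded away from zero and infinity, there is a constant $v^*$ such that
\[
\frac1n\sum_{j\in\Co}h(X_j)\nu_j^2\big\{1-\tfrac12\mathbf 1(\nu_j>v^*)\big\}\ge\E\{(1-\pi)hQ(r)\}-o_p(1).
\]
\end{lemma}

\begin{proof}
For bounded Lipschitz $\phi$, consistency and the law of large numbers give
\begin{equation}\label{e:weak}
\frac1n\sum_{j\in\Co}\nu_j\phi(X_j)\to\E(\pi\phi)=\E\{(1-\pi)r\phi\}\quad\text{in probability}.
\end{equation}
If $\phi\ge0$, the limit is at least $\inf\Ws\cdot\E\{(1-\pi)\phi\}$, and it is at most $\sup\Ws\cdot\E\{(1-\pi)\phi\}$ when $\Ws$ is bounded.
Every bounded measurable function of $X$ can be approximated in $L^1$ by Lipschitz functions with the same bounds.
The first claim follows.

Let $t^*=h(r_-+r_+)$.
By overlap, $|t^*|\le t_0$ for some constant $t_0$.
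For $|t|\le t_0$, define
\[
\psi(x,t)=\sup_{v\in\Ws}\{tv-h(x)v^2\}.
\]
Because $h$ is bounded away from zero and infinity, the supremum can be restricted to a fixed bounded set.
Thus $\psi$ is bounded, and it is Lipschitz in $t$ uniformly in $x$.
Choose $v^*$ so that $tv-\psi(x,t)\le h(x)v^2/2$ whenever $v>v^*$.
Then, for all $v\in\Ws$,
\[
h(x)v^2\big\{1-\tfrac12\mathbf 1(v>v^*)\big\}\ge tv-\psi(x,t).
\]
Apply this with $x=X_j$, $v=\nu_j$ and $t=\phi(X_j)$, where $\phi$ is Lipschitz and $|\phi|\le t_0$.
By \eqref{e:weak}, the left side of the lemma is at least
\[
\E\big[(1-\pi)\{r\phi-\psi(X,\phi)\}\big]-o_p(1).
\]
It remains to let $\phi$ approach $t^*$ in $L^1$.
No element of $\Ws$ lies strictly between $r_-$ and $r_+$, so
\[
t^*v-hv^2=h\{r_-r_+-(v-r_-)(v-r_+)\}\le hr_-r_+\qquad(v\in\Ws),
\]
with equality at $v=r_-$.
Hence $rt^*-\psi(X,t^*)=hQ(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bound}]
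Lemma~\ref{l:lower} gives the restriction on $r$.
With $h=\sigma_0^2$, it gives $\Gamma/n\ge\Gamma_*-o_p(1)$.
By \eqref{e:dec}, when $N_1\ge1$,
\[
n\E\{(\est-\att)^2\mid\mathcal F\}=\frac n{N_1^2}\big[\{S+B(\mu_0)\}^2+\Gamma\big].
\]
In the mirror population, the design, $S$ and $\Gamma$ are the same, and $B(\mu_0)$ changes sign.
The average of the two conditional risks is therefore at least $n(S^2+\Gamma)/N_1^2$.
The central limit theorem for $S$, the convergence $N_1/n\to\bar\pi$ and Fatou's lemma show that its expectation has limit inferior at least $\Vb$.
If $B(\mu_0)=o_p(n^{1/2})$, the same argument applies directly to the displayed expression.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{k:values}]
In part i, $\Delta\le1/(4M^2)$, and $\Delta$ vanishes exactly on $\Ws$.
In part ii, $Q(r)=r$ and $(1-\pi)r=\pi$.
For part iii, let $0<u<v$ be adjacent elements of $\Ws$.
Setting the discriminant of a quadratic to zero gives
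\[
\max_{u\le t\le v}\frac{Q(t)}{t^2}=\frac{(u+v)^2}{4uv},\qquad
\max_{u\le t\le v}\frac{\Delta(t)}{t+t^2}=\Big\{\sqrt{v(1+u)}-\sqrt{u(1+v)}\Big\}^2.
\]
The first maximum is at most $9/8$ because $v\le2u$.
The second decreases with the integer $g$ along both $(u,v)=(g,g+1)$ and $(u,v)=(1/(g+1),1/g)$.
At $g=1$, its values are $7-4\sqrt3$ and the smaller number $5/2-\sqrt6$.
Finally, $\sigma_0^2\le\sigma_1^2$ implies $\bar\pi^2\Veff\ge\E\{(1-\pi)\sigma_0^2(r+r^2)\}$.
\end{proof}

\section{Proof of Proposition~\ref{p:finite}}

\subsection{Overview of proof}

The covariates are held fixed throughout this section.
We split $R_i$ into two parts, $G_i$ and $D_i$.
The first solves a linear recursion driven by the noise in the treatments and the rounding.
Running that recursion backward shows that $G_i$ is small at each point, and that its contribution to the imbalance is a martingale.
The second part absorbs the nonlinearity caused by truncation.
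As long as $G_i$ is small, $D_i$ behaves like gradient descent on noiseless observations of the odds, and a deterministic inequality controls it.

Write $K_i=K(X_i,\cdot)$, $r_i=r(X_i)$ and $\omega_i=1-\pi(X_i)$.
Then $\langle f,K_i\rangle=f(X_i)$ and $\|K_i\|\le1$.
Condition~\ref{c:int} gives $c\le\omega_i\le1$.
Given the first $i-1$ steps, the mean of $Z_i$ is $\omega_i\{r_i-[R_{i-1}(X_i)]\}$.
Hence
\[
\xi_i=Z_i-\omega_i\{r_i-[R_{i-1}(X_i)]\}
\]
are martingale differences, and $|\xi_i|\le1+\max\Ws$.
Starting from $G_0=0$, define
\[
\zeta_i=\xi_i-\omega_iG_{i-1}(X_i),\qquad G_i=G_{i-1}+\eta\zeta_iK_i,\qquad D_i=R_i-G_i.
\]
With $y_i=r_i+G_{i-1}(X_i)-[R_{i-1}(X_i)]$, we have
\begin{equation}\label{e:split}
Z_i=\zeta_i+\omega_iy_i,\qquad D_i=D_{i-1}+\eta\omega_iy_iK_i,\qquad D_0=0.
\end{equation}

\subsection{Two lemmas}

The first lemma adapts the worst-case bound for gradient descent of \citet{Cesa1996} to truncated residuals.

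\begin{lemma}\label{l:descent}
Let $f_0\in\Hs$ and $f_i=f_{i-1}+\eta\omega_iz_iK_i$ for $i\le m$, where $z_i$ lies between zero and $\phi(X_i)-f_{i-1}(X_i)$.
For every $f\in\Hs$,
\[
\eta^{-1}\|f_m-f\|^2+\frac12\sum_{i\le m}\omega_iz_i^2\le\eta^{-1}\|f_0-f\|^2+2\sum_{i\le m}\{\phi(X_i)-f(X_i)\}^2.
\]
If $f_0=0$, then $\sum\omega_iz_i^2\le4A(\phi)$ and $\eta^{-1}\|f_m\|^2\le4A(\phi)$.
The same holds when the units are visited in reverse order.
\end{lemma}

\begin{proof}
Let $b_i=\phi(X_i)-f(X_i)$.
The assumption on $z_i$ gives $z_i\{f_{i-1}(X_i)-\phi(X_i)\}\le-z_i^2$.
Since $\eta\omega_i\|K_i\|^2\le1$,
\begin{align*}
\|f_i-f\|^2-\|f_{i-1}-f\|^2&=2\eta\omega_iz_i\{f_{i-1}(X_i)-f(X_i)\}+\eta^2\omega_i^2z_i^2\|K_i\|^2\\
&\le\eta\omega_i(-z_i^2+2z_ib_i)\le\eta\omega_i(-z_i^2/2+2b_i^2).
\end{align*}
Summing gives the inequality.
For the two consequences, use $\|f_m\|^2\le2\|f_m-f\|^2+2\|f\|^2$ and take the infimum over $f$.
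The order of the units played no role.
\end{proof}

\begin{lemma}\label{l:back}
Fix $m\le n$, a function $\phi$ and a non-random $F_m\in\Hs$.
For $i=m,\dots,1$, define
\[
e_i=\phi(X_i)-F_i(X_i),\qquad F_{i-1}=F_i+\eta\omega_ie_iK_i.
\]
The numbers $e_i$ are non-random, and
\[
\eta^{-1}\langle G_m,F_m\rangle=\sum_{i\le m}\zeta_i\phi(X_i)-\sum_{i\le m}\xi_ie_i.
\]
\end{lemma}

\begin{proof}
The definitions give
\begin{align*}
\langle G_i,F_i\rangle-\langle G_{i-1},F_{i-1}\rangle
&=\eta\zeta_iF_i(X_i)-\eta\omega_ie_iG_{i-1}(X_i)\\
&=\eta\zeta_i\phi(X_i)-\eta e_i\{\zeta_i+\omega_iG_{i-1}(X_i)\}
=\eta\{\zeta_i\phi(X_i)-\xi_ie_i\}.
\end{align*}
Sum over $i$ and use $G_0=0$.
\end{proof}

\subsection{Main proof}

\emph{The noise is small at each point.}
Apply Lemma~\ref{l:back} with $\phi=0$ and $F_m=K_{m+1}$, for $m<n$.
It gives $G_m(X_{m+1})=-\sum_{i\le m}\eta e_i\xi_i$.
Lemma~\ref{l:descent}, applied in reverse order with $f=0$, gives $\sum\omega_ie_i^2\le2/\eta$.
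The squared coefficients $(\eta e_i)^2$ therefore sum to at most $C\eta$, and
\begin{equation}\label{e:noise}
\E_X\{G_m(X_{m+1})^2\}\le C\eta.
\end{equation}
Let $\epsilon_0>0$ be the distance from $I$ to $\{\min\Ws,\max\Ws\}$.
Let $\Omega$ be the event that $|G_{i-1}(X_i)|\le\epsilon_0$ for all $i\le n$.
By the Azuma--Hoeffding inequality, $\Omega$ fails with probability at most $2ne^{-c/\eta}$.

\emph{The remainder learns the odds.}
On $\Omega$, the number $r_i+G_{i-1}(X_i)$ is unaffected by truncation, so
\[
y_i=[r_i+G_{i-1}(X_i)]-[D_{i-1}(X_i)+G_{i-1}(X_i)].
\]
Truncation is non-decreasing and $1$-Lipschitz.
Thus $y_i$ lies between zero and $r_i-D_{i-1}(X_i)$.
Lemma~\ref{l:descent} and \eqref{e:split} give
\begin{equation}\label{e:learn}
\sum_i\omega_iy_i^2\le4A(r),\qquad\eta^{-1}\|D_n\|^2\le4A(r)\qquad\text{on }\Omega.
\end{equation}

\emph{The imbalance.}
By \eqref{e:split},
\[
B^\circ(\phi)=\sum_iZ_i\phi(X_i)=\sum_i\zeta_i\phi(X_i)+\sum_i\omega_iy_i\phi(X_i).
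\]
Apply Lemma~\ref{l:back} with $m=n$ and $F_n=0$.
The first sum on the right equals $\sum\xi_ie_i$, and Lemma~\ref{l:descent} gives $\sum\omega_ie_i^2\le4A(\phi)$.
Its second moment is therefore at most $CA(\phi)$.
For any $f\in\Hs$, the second sum equals
\[
\eta^{-1}\langle D_n,f\rangle+\sum_i\omega_iy_i\{\phi(X_i)-f(X_i)\}.
\]
By the Cauchy--Schwarz inequality, its square is at most
\[
\Big(\eta^{-1}\|D_n\|^2+\sum_i\omega_i^2y_i^2\Big)\Big[\eta^{-1}\|f\|^2+\sum_i\{\phi(X_i)-f(X_i)\}^2\Big].
\]
Taking the infimum over $f$ and using \eqref{e:learn} gives the bound $8A(r)A(\phi)$ on $\Omega$.
Outside $\Omega$, use $B^\circ(\phi)^2\le Cn\sum\phi(X_i)^2$.
This proves \eqref{e:bal}.

\emph{The squared weights.}
Given the first $i-1$ steps, unit $i$ is a control with probability $\omega_i$, and its squared weight then has mean $Q\{[R_{i-1}(X_i)]\}$.
The function $Q$ is bounded and Lipschitz on the convex hull of $\Ws$, and $[R_{i-1}(X_i)]-r_i=G_{i-1}(X_i)-y_i$.
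Hence
\[
\E_X\sum_{j\in\Co}(\nu_j^\circ)^2\le\sum_i\omega_iQ(r_i)+C\sum_i\E_X|G_{i-1}(X_i)|+C\E_X\Big(\mathbf 1_\Omega\sum_i\omega_i|y_i|\Big)+Cn^2e^{-c/\eta}.
\]
Now \eqref{e:sq} follows from \eqref{e:noise}, \eqref{e:learn} and the Cauchy--Schwarz inequality.\qed

\section{Proof of Theorem~\ref{t:attain}}

\subsection{Overview of proof}

Lemma~\ref{l:suff} reduces the theorem to bounds on the imbalance and the squared weights, which Proposition~\ref{p:finite} supplies for the provisional weights.
Lemma~\ref{l:repair} turns these weights into those of a matching, and Lemma~\ref{l:close} shows that the matches can be made close.
Lemma~\ref{l:approx} bounds the ridge losses.

\subsection{Lemmas}

\begin{lemma}\label{l:suff}
Given Condition~\ref{c:reg}, suppose that a design is consistent, that its weights are at most $Cn$, and that $\limsup n^{-1}\E\sum\nu_j^2\le q$.
Then $\Gamma/n\to\Gamma_*$ in $L^1$, and \eqref{e:clt} holds.
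If also $\E\{B(\mu_0)^2\}=o(n)$, the design attains the bound.
\end{lemma}

\begin{proof}
Lemma~\ref{l:lower} with $h=1$ gives $n^{-1}\sum\nu_j^2\ge q-o_p(1)$.
Together with the bound on the mean, this implies $n^{-1}\sum\nu_j^2\to q$ in $L^1$.
The same lemma then gives $\sum\nu_j^2\mathbf 1(\nu_j>v^*)=o_p(n)$, so $\max\nu_j^2=o_p(n)$.

Next apply Lemma~\ref{l:lower} with $h=\sigma_0^2$ and with $h=C-\sigma_0^2$, for $C$ large.
The two sums $n^{-1}\sum h(X_j)\nu_j^2$ add to $Cq+o_p(1)$, and their lower bounds add to $Cq$.
Each therefore converges to its lower bound.
The convergence holds in $L^1$ because both are dominated by $Cn^{-1}\sum\nu_j^2$.
Thus $\Gamma/n\to\Gamma_*$ in $L^1$.

The errors have bounded fourth moments, and $n^{-2}(N_1+\sum\nu_j^4)=o_p(1)$.
By Lyapunov's theorem, the conditional distribution of $n^{-1/2}U$ given $\mathcal F$ converges in probability to $N(0,\Gamma_*)$.
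The variable $n^{-1/2}S$ is $\mathcal F$-measurable and asymptotically normal.
The two are therefore asymptotically independent, and \eqref{e:clt} follows from \eqref{e:dec}.

Suppose that $\E\{B(\mu_0)^2\}=o(n)$.
Then the bias can be dropped from \eqref{e:clt}.
The event $N_1<n\bar\pi/2$ has exponentially small probability, and $\E(\est^2\mid W_1,\dots,W_n)$ is bounded by a polynomial in $n$, so this event contributes $o(1/n)$ to the mean squared error.
On its complement, $n/N_1$ is bounded, so $B(\mu_0)$ can again be dropped.
What remains of $n\E(\est-\att)^2$ is the expectation of $(n/N_1)^2(S^2+\Gamma)/n$ on that complement.
It converges to $\Vb$ because $S^2/n$ and $\Gamma/n$ are uniformly integrable.
\end{proof}

The following construction, which we call \emph{dealing}, is used several times.
Suppose that there are $t$ treated units, and that the controls have prescribed numbers of uses, each at most $t$, that sum to $Mt$.
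List every control once per use, with its copies adjacent, and deal the list cyclically to the treated units.
Each of them receives $M$ distinct controls.

\begin{lemma}\label{l:repair}
Let $k$ be finite, $N_1\ge k$ and $\min\Ws\le N_1/N_0\le\max\Ws$.
In either family, there is a matching whose weights satisfy $\sum_j|\nu_j-\nu_j^\circ|\le C\{1+|B^\circ(1)|\}$.
\end{lemma}

\begin{proof}
Note that $B^\circ(1)=N_1-\sum\nu_j^\circ$.
For fixed-ratio matching, change weights in steps of $1/M$, all in the same direction and within $\Ws$, until they sum to $N_1$.
The total change is $|B^\circ(1)|$, and dealing gives the matching.

For full matching, bundle the controls of weight $1/g$ into groups of $g$, for each $2\le g\le k$.
Give weight one to the fewer than $k^2$ controls left over.
The weights are now those of a full matching with $t$ treated units, where $|t-N_1|\le|B^\circ(1)|+k^2$.
We move $t$ toward $N_1$ one unit at a time.

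If $t<N_1$, remove a control from a set with several controls and give it a treated unit of its own.
If there is no such set, add a treated unit to a control that has fewer than $k$, which exists because $t<kN_0$.
If $t>N_1$, remove a treated unit from a set with several treated units.
If there is no such set, dissolve one set and distribute its controls among the others, which have room because $N_0\le kN_1\le k(t-1)$.
Each move changes at most $k+k^2$ weights, each by at most $k$.
\end{proof}

\begin{lemma}\label{l:close}
Let $X$ be bounded in $\Reals^d$ and let $k$ be finite.
Suppose that the weights come from a matching in the family with probability approaching one, and that $B(\phi)=o_p(n)$ for every indicator function $\phi$.
Then the least total distance among matchings with these weights is $o_p(n)$.
\end{lemma}

\begin{proof}
Fix $\delta>0$, and partition the support into finitely many cells of diameter at most $\delta$.
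In each cell, the number $n_1$ of treated units differs from the total control weight $v$ by $o_p(n)$.

For fixed-ratio matching, let $t=\min(n_1,\lfloor v\rfloor)-k$.
If $t\ge k$, deal $Mt$ of the control copies in the cell to $t$ of its treated units.
When $N_1\ge k$, at least $k$ treated units remain after all cells have been handled, and the remaining copies can be dealt to them.

For full matching, bundle the controls of equal weight within each cell into sets.
Supply these sets with treated units from the cell for as long as possible.
The remaining controls of weight $1/g$, over all cells, still number a multiple of $g$, so the matching can be completed.

In both cases, only $o_p(n)$ treated units have a link outside their cell.
Each treated unit has a bounded number of links, so the total distance is at most $C\delta n+o_p(n)$.
\end{proof}

\begin{lemma}\label{l:approx}
Let $X$ be bounded in $\Reals^d$, and use the choices \eqref{e:kernel}.
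For bounded measurable $\phi$, $\E A(\phi)=o(n)$.
If $\phi$ has smoothness $\alpha$ and $0<a<\min(\alpha,d/2)$, then $A(\phi)\le Cn^{1-2a/d}(\log n)^4$ almost surely.
\end{lemma}

\begin{proof}
The squared norm of $\Hs$ is a constant multiple of $\int|\hat f(u)|^2/w(u)\,\mathrm du$, where $\hat f$ is the Fourier transform of $f$.
Thus $\Hs$ contains the smooth functions with compact support, which are dense in $L^2$ for the distribution of $X$.
The first claim follows from $\E A(\phi)\le(\log n)^2\|f\|^2+n\E(\phi-f)^2$.

For the second claim, multiply by a smooth cutoff so that $\phi\in C^\alpha(\Reals^d)$ has compact support.
Then $\phi$ belongs to the Sobolev space of order $a$, that is, $\int|\hat\phi|^2(1+|u|)^{2a}\,\mathrm du<\infty$.
Let $\chi$ be a real Schwartz function whose Fourier transform equals one near the origin and vanishes outside the unit ball.
It has integral one, and all its moments of positive order vanish.
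Let $f$ be the convolution of $\phi$ with $\delta^{-d}\chi(\cdot/\delta)$, for $\delta\le1$.
Taylor's theorem gives $\sup|\phi-f|\le C\delta^a$, and
\[
\|f\|^2\le C\int_{|u|\le1/\delta}|\hat\phi|^2(1+|u|)^d\{\log(2+|u|)\}^2\,\mathrm du\le C\delta^{2a-d}\{\log(2+1/\delta)\}^2.
\]
Take $\delta=n^{-1/d}$.
\end{proof}

\subsection{Main proof}

The ratio $\bar\pi/(1-\bar\pi)$ is a weighted average of $r$, so it lies in $I$.
The premises of Lemma~\ref{l:repair} therefore hold outside an event of exponentially small probability.
On that event, the weights are not changed.
In all cases, for bounded $\phi$,
\begin{equation}\label{e:change}
|B(\phi)-B^\circ(\phi)|+\Big|\sum_j\nu_j^2-\sum_j(\nu_j^\circ)^2\Big|\le C(1+\sup|\phi|)\{1+|B^\circ(1)|\}.
\end{equation}
With $\eta=(\log n)^{-2}$, the factor $e^{-c/\eta}$ in Proposition~\ref{p:finite} vanishes faster than every power of $n$.

Taking $f=0$ shows that $A(r)\le Cn$.
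By \eqref{e:bal} and Lemma~\ref{l:approx}, $\E\{B^\circ(\phi)^2\}=o(n^2)$ for every bounded measurable $\phi$, including $\phi=1$.
By \eqref{e:change}, $B(\phi)=o_p(n)$.
The design is thus consistent, and Lemma~\ref{l:close} gives the claim about distances.
Furthermore, \eqref{e:sq}, \eqref{e:change} and $\E A(r)=o(n)$ give $\E\sum\nu_j^2\le nq+o(n)$.
Lemma~\ref{l:suff} now yields \eqref{e:clt}.

Suppose that Condition~\ref{c:smooth} holds.
By overlap, $r$ is a smooth function of $\pi$, so it has smoothness $\beta$.
Since $\min(\alpha,d/2)+\min(\beta,d/2)>d/2$, we can choose
\[
0<a<\min(\alpha,d/2),\qquad0<b<\min(\beta,d/2),\qquad a+b>d/2.
\]
Both $\mu_0$ and the constant function are bounded and have smoothness $\alpha$.
For $\phi$ equal to either of them, \eqref{e:bal} and Lemma~\ref{l:approx} give
\[
\E\{B^\circ(\phi)^2\}\le Cn^{2-2(a+b)/d}(\log n)^8=o(n).
\]
By \eqref{e:change}, $\E\{B(\mu_0)^2\}=o(n)$, and Lemma~\ref{l:suff} completes the proof.\qed

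\section{Proof of Corollary~\ref{k:inference}}

The matched sets are disjoint, have at most $k+1$ units each, and have diameters that sum to $o_p(n)$.
For bounded measurable $\phi$, the ranges of $\phi$ over the sets therefore sum to $o_p(n)$.
This is immediate when $\phi$ is Lipschitz, and it follows in general by approximation in $L^1$.

For part i, let $j$ be the match of $i$, and write
\[
Y_i-Y_j-\att=\{\tau(X_i)-\att\}+(\varepsilon_i-\varepsilon_j)+\{\mu_0(X_i)-\mu_0(X_j)\}.
\]
The squares of the last term sum to $o_p(n)$.
By Chebyshev's inequality given $\mathcal F$, the squares of the second term sum to $\Gamma+o_p(n)$, and its products with the first term sum to $o_p(n)$.
Since $\est\to\att$ in probability, $n^{-1}\sum(Y_i-Y_j-\est)^2\to\bar\pi^2\Vb$ in probability.
Hence $n$ times the squared paired standard error converges to $\Vb>0$.

For part ii, the null hypothesis gives $\mu_1=\mu_0$ and $\sigma_1^2=\sigma_0^2$.
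Let set $s$ have $a_s$ treated units and $b_s$ controls, and let $\hat\sigma_s^2$ be the sample variance of its outcomes.
The statistic $N_1\est$ is the sum over the sets of $a_s$ times the difference in mean outcomes.
Under permutation, the terms are independent with mean zero, and their total variance is
\[
\hat\Gamma=\sum_s(a_s+a_s^2/b_s)\hat\sigma_s^2.
\]
Given $\mathcal F$, the $\hat\sigma_s^2$ are independent with bounded variances.
The mean of $\hat\sigma_s^2$ is the average of $\sigma_0^2$ in the set plus the sample variance of $\mu_0$ in the set.
The coefficients in $\Gamma$ of the units in set $s$ also sum to $a_s+a_s^2/b_s$.
The first paragraph therefore gives $\hat\Gamma=\Gamma+o_p(n)$.
Because $\sum Y_i^4=O_p(n)$, Lyapunov's theorem shows that the permutation distribution of $n^{-1/2}N_1\est$ converges in probability to $N(0,\Gamma_*)$.
By Theorem~\ref{t:attain}, this is also the limit of its sampling distribution.\qed

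\section{Proof of Theorem~\ref{t:pen}}

\subsection{A matching for comparison}

We bound the minimum of \eqref{e:pen} by exhibiting one matching.
Choose compact intervals $I'$ and $I''$ in $(\inf\Ws,\sup\Ws)$, with $I$ in the interior of $I'$ and $I'$ in the interior of $I''$.

Consider a sufficiently large group of $n_1$ treated units and $n_0$ controls with $n_1/n_0\in I''$.
It can be matched internally using only the two weights adjacent to $n_1/n_0$.
For fixed-ratio matching, spread the $Mn_1$ uses as evenly as possible and deal.
For full matching, spread the larger arm as evenly as possible over the smaller.
The weights have mean $n_1/n_0$, so their squares sum to $n_0Q(n_1/n_0)$.
There are at most $C(n_1+n_0)$ links.

Let $L=\lceil(\log\lambda_n)^2\rceil$.
The assumptions imply $L\to\infty$, $L=o(n)$ and $e^{-cL}=o(\lambda_n^2)$ for every $c>0$.
Cut a shortest path through the covariates into consecutive blocks of between $L$ and $2L$ units.
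Call a block good if its ratio $n_1/n_0$ lies in $I'$, and bad otherwise.
Given the covariates, the ratio of its expected counts lies in $I$, so it is bad with probability at most $2e^{-cL}$.

Pool the bad blocks with $C_0$ times as many good blocks, where the integer $C_0$ is large enough for the ratio in the pool to lie in $I''$.
If there are too few good blocks, pool the whole sample.
The ratio in the whole sample lies outside $I''$ with exponentially small probability.
That event can be ignored, because all the quantities below are bounded by polynomials in $n$.
The size $P$ of the pool satisfies $\E(P)\le Cne^{-cL}$.
Match internally within the pool and within each remaining block.

\subsection{Main proof}

A link within a block is no longer than the part of the path in that block.
The total distance of the comparison matching is thus at most $C(L\ell_n+P)$, which has expectation $o(n\lambda_n)$.

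The function $(n_1,n_0)\mapsto n_0Q(n_1/n_0)$ is Lipschitz on the cone where $n_1/n_0\in I'$.
By convexity of $Q$, its value at the expected counts of a block is at most the sum of $\{1-\pi(X_i)\}Q\{r(X_i)\}$ over the block.
The counts deviate from their conditional expectations by at most $CL^{1/2}$ in mean.
The expected sum of squared weights of the comparison matching is therefore at most
\[
nq+CnL^{-1/2}+C\E(P)=nq+o(n).
\]

It follows that the minimum $J$ of \eqref{e:pen} satisfies $\E(J)\le n\lambda_n\{q+o(1)\}$.
For the penalized design, $\lambda_n\sum\nu_j^2\le J$, and $|B(\phi)|\le CJ$ for Lipschitz $\phi$.
The design is thus consistent, and $\limsup n^{-1}\E\sum\nu_j^2\le q$.
Lemma~\ref{l:suff} gives \eqref{e:clt}.

For a bounded scalar covariate, $\ell_n\le C$, so $\lambda_n=n^{-\gamma}$ is admissible for $0<\gamma<1$.
Moreover, $J\le C(L+P+n\lambda_n)$ and $\E(P^2)\le n\E(P)=o(n^2\lambda_n^2)$.
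If $\mu_0$ is Lipschitz and $\gamma>1/2$, then
\[
\E\{B(\mu_0)^2\}\le Cn^2\lambda_n^2=o(n),
\]
and Lemma~\ref{l:suff} shows that the bound is attained.\qed

\subsection{Existence of penalties and computation}

Given $\delta>0$, finitely many sets of diameter $\delta$ cover the distribution of $X$ up to probability $\delta$.
A path that visits these sets one at a time, and then the remaining units, has expected length at most $C\delta n+O(1)$.
Hence $\E(\ell_n)=o(n)$, and $\lambda_n=[\{1+\E(\ell_n)\}/n]^{1/2}$ is admissible.

Choosing a bipartite graph with bounds on the degrees, linear costs on the links and convex costs on the degrees is a minimum-cost flow problem.
For fixed-ratio matching, \eqref{e:pen} has this form, because a control of degree $g$ costs $\lambda_n(g/M)^2$.

For full matching, require every degree to lie between one and $k$.
Charge $\lambda_ng^2$ for a control of degree $g$, and $\lambda_n(1/g-g)$ for a treated unit of degree $g$.
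Both costs are convex.
Deleting a link whose ends both have degree at least two saves at least $3\lambda_n$ at the control and costs at most $3\lambda_n/2$ at the treated unit.
An optimal graph therefore has no such link, so it is a union of stars, which is a full matching.
A star with one control and $g$ treated units is charged $\lambda_ng^2$, and a star with one treated unit and $g$ controls is charged $\lambda_n/g$.
These are their contributions to $\lambda_n\sum\nu_j^2$.

\end{document}
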